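# The Complexity of Lexicographic Max-Ordering on Minor-Closed Classes of Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrgott's algorithm for lexicographic max-ordering with $Q$ bottleneck objectives may examine all $Q!$ orders of the criteria. We decide, under the strong exponential time hypothesis (SETH), for which minor-closed classes of matroids this can be avoided. The answer depends on one invariant, the supremum $d$ of the numbers of disjoint bases that occur in members of arbitrarily large rank. Section 1 states the classification.

In Section 2 we prove that for finite $d$ there are at most $d^Q$ optimal objective vectors, up to a polynomial factor whose degree depends on the class. The base $d$ is exact. Section 3 gives an algorithm that lists these vectors within the same bound. For $d=1$ the problem is polynomial.

Section 4 contains the lower bounds. For $d\ge2$ the problem is NP-hard. For $d=\infty$, which includes spanning trees, SETH excludes time $(Q!)^{1-\varepsilon}$ times a polynomial. We also classify the problems that have sum objectives in addition.

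## 1 Introduction

Let $M$ be a matroid on a set $E$ of $m\geq1$ elements, with rank function $r$ and closure operator $\operatorname{cl}$. The feasible solutions are the bases of $M$, for instance the spanning trees of a graph. Weights $w:E\to\mathbb N_0^Q$ define an objective vector $f(B)=(f_1(B),\dots,f_Q(B))$. Except in Section 4.3, every objective is a bottleneck function $f_q(B)=\max_{e\in B}w_q(e)$. An empty maximum is $0$.

**Definition 1** *Let $\Theta(x)$ be the vector $x$ sorted in nonincreasing order. A basis $B$ is a* lex-MO basis *if it minimizes $\Theta(f(B))$ lexicographically. We then call $f(B)$ an* optimal vector *and $\Theta(f(B))$ the* optimal value.

Ehrgott [4] introduced this concept to combinatorial optimization. It combines Pareto optimality with minimization of the worst objective. The optimal value is unique, but many of its rearrangements can be optimal vectors. Because of such ties, his algorithm may have to solve about $Q!$ single criterion problems.

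For fixed $Q$, problems with several bottleneck objectives can be solved in polynomial time by enumerating thresholds, see [7] and [11]. For variable $Q$, the case of 0/1 weights already contains the NP-hard minimum label spanning tree problem [2]. Ordered weighted averages and sums of bottleneck objectives are studied in [11] and [5]. These results do not tell us whether the factorial is necessary, or which property of the feasible set causes it.

A class of matroids is *minor-closed* if it is closed under isomorphism, deletion and contraction. This is a natural assumption here, since prohibitive weights simulate deletion and zero weights simulate contraction. We write $U_{p,m}$ for the uniform matroid, whose bases are all $p$-subsets of $m$ elements, and $nU_{1,d}$ for the direct sum of $n$ copies of $U_{1,d}$.

**Definition 2** *The* packing number *of a minor-closed class $\mathcal M$ is the supremum of all $d\geq 1$ such that $\mathcal M$ contains matroids of arbitrarily large rank with $d$ pairwise disjoint bases. A class of bounded rank has packing number $1$.*

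**Example 1** *Classes of bounded corank have packing number $1$. For fixed $p$ and $d$, the minors of the matroids $U_{p,m}\oplus nU_{1,d}$ have packing number $d$. The graphic matroids and the uniform matroids each have packing number $\infty$.*

Matroids are given by an independence oracle. An oracle call or a comparison of weights counts as one step. Our lower bounds already hold for explicitly given uniform or partition matroids. The notation $\mathcal O^*$ hides a polynomial in $m$ and $Q$ whose degree may depend on the class.

The exponential time hypothesis (ETH) says that for some $\eta>0$, 3-SAT with $n$ variables cannot be solved in time $2^{\eta n}n^{\mathcal O(1)}$. SETH says that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT cannot be solved in time $2^{(1-\varepsilon)n}n^{\mathcal O(1)}$, see [8, 9].

**Theorem 1** *There is an absolute constant $\gamma>0$ such that the following holds for $Q$ bottleneck objectives on every minor-closed class with packing number $d$.*

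1. *If $d=1$, a lex-MO basis can be found in polynomial time.*

2. *If $2\le d<\infty$, all optimal vectors can be listed, each with a lex-MO basis, in time $\mathcal O^*(d^Q)$. For every $Q\ge d$ the class has an instance with $m\le dQ^{d+1}$ and $d!\,d^{Q-d}$ optimal vectors.*

3. *If $2\le d<\infty$, finding one lex-MO basis is NP-hard, and under ETH it is impossible in time $\mathcal O^*(d^{\gamma Q})$. Under SETH, for every $\varepsilon>0$ it is impossible in time $\mathcal O^*(d^{(1-\varepsilon)Q})$ once $d\geq d_0(\varepsilon)$.*

4. *If $d=\infty$, a lex-MO basis can be found in time $\mathcal O^*(Q!)$. Under ETH time $\mathcal O^*((Q!)^{\gamma})$ is impossible. Under SETH time $\mathcal O^*((Q!)^{1-\varepsilon})$ is impossible for every $\varepsilon>0$.*

The upper bound in part 4 is due to [4]. Under ETH, every class is thus polynomial, single exponential or factorial in $Q$, with nothing in between. For finite $d$ the base $d$ is exact for listing the optimal vectors. For finding just one, we determine the base only as far as part 3 states.

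## 2 The Number of Optimal Vectors

For $t\in\mathbb N_0^Q$ let $n_v(t)$ be the number of entries of $t$ that are at least $v$. Then

$$\Theta(t)<_{lex}\Theta(t')\iff n_v(t)<n_v(t')\text{ at the largest } v \text{ where these numbers differ.}\tag{1}$$

In particular, $t\le t'$ and $t\ne t'$ imply $\Theta(t)<_{lex}\Theta(t')$. Put $E(t)=\{e\in E: w(e)\le t\}$ and call $t$ *feasible* if $E(t)$ spans $M$. The optimal vectors are then exactly the feasible vectors with lexicographically least $\Theta$.

**Definition 3** *Let $d,s\ge1$ be integers. A matroid is $(d,s)$-*thin *if each of its minors with $d+1$ disjoint bases has rank less than $s$.*

If a class has finite packing number $d$, then there is an $s$ such that all its members are $(d,s)$-thin. Throughout this section $c=ds^2+2s$.

**Theorem 2** *Let $M$ be $(d,s)$-thin, and let the optimal value have $j$ nonzero entries. Then the number of optimal vectors is at most*

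$$3\,d^{\,j}\,(3m)^{cs}\,\bigl(2^{ds}(Q+1)\bigr)^{cds}.$$

If all cocircuits had at most $d$ elements, branching on cocircuits would give the bound $d^j$. A thin matroid can have arbitrarily large cocircuits, however, and the search may meet them at many different weight levels. We shall show that their total cost, over all levels together, is polynomial.

### 2.1 Cuts in thin matroids

In Sections 2.1 and 2.2 the matroid $M$ is $(d,s)$-thin.

**Proposition 1** *Let $N$ be a minor of $M$.*

1. *If $N$ has rank at least $s$, it has a cocircuit with at most $ds$ elements.*
2. *Every $X\subseteq E(N)$ has a subset $P$ with $r_N(P)<s$ and $|X|\le |P|+d\,r_N(X)+ds^2$.*

**Proof:**

1. Contract $N$ to rank $s$. Remove one basis after another as long as the remaining elements span. At most $d$ bases are removed. What remains does not span, so the removed elements contain a cocircuit of the contraction. This is also a cocircuit of $N$.

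2. Put $P_0=X$. While $r_N(P_i)\ge s$, choose a cocircuit $D_i$ of $N|P_i$ with $|D_i|\le ds$ and put $P_{i+1}=P_i\setminus D_i$. After at most $r_N(X)$ steps we reach a set $P$ of rank less than $s$.

   Call $D_i$ large if $|D_i|>d$. Let $I$ consist of a basis of $P$ and one element of each $D_i$ that is not large. Adding to $I$ any one element of each large $D_i$ gives a basis of $X$, because $D_i$ is disjoint from the closure of $P_{i+1}$. So $(N|X)/I$ has $d+1$ disjoint bases, and its rank is the number of large $D_i$. This number is therefore less than $s$, and $\sum_i|D_i|\le d\,r_N(X)+ds^2$. □

A *cut* of a spanning set $G$ is a nonempty set $D\subseteq G$ such that $G\setminus D$ is a flat of $M|G$. Every spanning subset of $G$ meets every cut of $G$. The next result is the main tool. We write $x^+=\max\{x,0\}$.

**Proposition 2** *Let $G_1\supseteq\dots\supseteq G_{n+1}$ be spanning sets of $M$. For $i\le n$ let $D_i$ be a cut of $G_i$ and let $D_i\cap G_{i+1}\subseteq R_i\subseteq D_i$. Then the following hold.*

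1. *At most $cds$ indices satisfy $d|R_i|<|D_i|\le ds$.*
2. $\displaystyle\prod_{i=1}^n\max\Bigl\{1,\frac{|D_i|}{d|R_i|}\Bigr\}\le(3m)^c.$

**Proof:**
Every $R_i$ is nonempty, since $G_{i+1}$ spans. We first show that for all integers $z\ge1$

$$\Phi(z):=\sum_{i=1}^n\bigl(\min\{|D_i|,z\}-d|R_i|\bigr)^+\le cz.\tag{2}$$

Let $J$ be the set of indices with a positive term. For $i\in J$ choose $D_i'$ with $R_i\subseteq D_i'\subseteq D_i$ and $|D_i'|=\min\{|D_i|,z\}$. The sets $A_i=D_i'\setminus R_i$ lie in $G_i\setminus G_{i+1}$, so they are pairwise disjoint. Let $A$ be their union.

Choose a basis $B\subseteq G_{n+1}$ and put $B'=B\cap\bigcup_{i\in J}R_i$. As $B\cap D_i\subseteq R_i$, we have

$$B\setminus B'\subseteq G_i\setminus D_i\qquad(i\in J).\tag{3}$$

Apply Proposition 1 to $N=M/(B\setminus B')$ and the disjoint union $X=A\cup B'$. Here $r_N(X)=|B'|\le\sum_{i\in J}|R_i|$. We obtain $P\subseteq X$ with $r_N(P)<s$ and

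$$\Phi(z)=|A|-(d-1)\sum_{i\in J}|R_i|\le |X|-d|B'|\le|P|+ds^2.$$

Since $B'$ is independent in $N$, we have $|P\cap B'|<s$.

To bound $|P\cap A|$, repeatedly pick a remaining element of $P\cap A$ that lies in a set $A_i$ of least index, and discard all elements of $D_i'$. The elements picked afterwards lie in $G_{i+1}\setminus R_i\subseteq G_i\setminus D_i$. Now $G_i\setminus D_i$ is a flat of $M|G_i$. By (3), each picked element is therefore outside the closure of $B\setminus B'$ and the later picks. The picks are thus independent in $N$, so there are fewer than $s$ of them. Each discards at most $z$ elements. Hence $|P|\le s+sz$, which proves (2).

Part 1 follows by taking $z=ds$.

For part 2, note that $\Phi$ is linear between consecutive integers, so (2) holds for all real $z\geq1$. Also $\Phi(z)=\Phi(m)$ for $z\ge m$. For $a,b\ge1$,

$$\int_1^\infty\frac{(\min\{a,z\}-b)^+}{z^2}\,dz=\Bigl(\ln\frac ab\Bigr)^+ .$$

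The logarithm of the product therefore equals

$$\int_1^\infty\frac{\Phi(z)}{z^2}\,dz\le\int_1^m\frac cz\,dz+\int_m^\infty\frac{cm}{z^2}\,dz=c(\ln m+1)\le c\ln(3m).$$

□

### 2.2 A random procedure

We describe a random procedure that returns each optimal vector with sufficiently large probability. This way of counting optima is due to Karger [10]. The procedure is used only in the proof.

Its state consists of a set $S$ of fixed criteria, values $u_q$ for $q\in S$, and a spanning set $G$. We maintain $w_q(e)\le u_q$ for all $e\in G$ and $q\in S$. Initially $S=\emptyset$ and $G=E$.

**Step 1** Let $v\ge0$ be the least integer for which $\{e\in G: w_q(e)\le v\ \text{for all } q\notin S\}$ spans $M$. Replace $G$ by this set. If $v=0$, put $u_q=0$ for $q\notin S$ and return $u$.

**Step 2** Let $L=\{e\in G:w_q(e)<v\ \text{for all }q\notin S\}$ and $\rho=r(M)-r(L)$. By the choice of $v$ we have $\rho\ge1$.

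a) If $\rho<s$, put $D=G\setminus\operatorname{cl}(L)$.

b) If $\rho\ge s$, choose by a fixed rule a cocircuit $D$ of $(M|G)/L$ with $|D|\le ds$. With probability $1/(Q+1)$ *prune*: choose a nonempty $R'\subseteq D$ uniformly and delete $D\setminus R'$ from $G$.

**Step 3** Choose $e\in D\cap G$ uniformly. For every $q\notin S$ with $w_q(e)=v$, put $u_q=v$ and add $q$ to $S$. Go to Step 1.

A pass through all three steps is a *round*, and $v$ is its *level*. The round is *wide* in case a) and *narrow* in case b).

The cocircuit in b) exists by Proposition 1. It is also a cocircuit of $M|G$, so $G$ still spans after pruning. In both cases $D$ is disjoint from $L$ and is a cut of the set $G$ produced by Step 1. In particular, each round fixes at least one criterion at a positive value.

**Proof of Theorem 2:**
Fix an optimal vector $t$. Call a state *consistent* if $E(t)\subseteq G$ and $u_q=t_q$ for all $q\in S$. The initial state is consistent.

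In a consistent state Step 1 finds $v=\max_{q\notin S}t_q$. Indeed, $v$ is at most this maximum because $E(t)\subseteq G$. The vector equal to $t$ on $S$ and to $v$ elsewhere is feasible, so by (1) a smaller $v$ would contradict the optimality of $t$. Hence Step 1 preserves consistency, and if it returns a vector, that vector is $t$.

For a round starting in a consistent state, put

$$R=\{e\in D:\ w_q(e)<v\text{ for all }q\notin S\text{ with }t_q<v\}.$$

This set contains $D\cap E(t)$ and so is nonempty. Call a narrow round *exceptional* if $|D|>d|R|$. An exceptional round is *good* if it prunes with $R'=R$. Any other round is *good* if it does not prune and chooses $e\in R$.

Good rounds preserve consistency. Given the state, the probability $p$ that the round is good satisfies

$$p\ \ge\ \begin{cases}|R|/|D|&\text{in a wide round,}\\[2pt] \bigl(2^{ds}(Q+1)\bigr)^{-1}&\text{in an exceptional round,}\\[2pt] \frac{Q}{Q+1}\cdot\frac1d&\text{in any other narrow round.}\end{cases}\tag{4}$$

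A run consisting of good rounds returns $t$ after at most $j$ rounds. By backward induction, the probability that all rounds are good is at least the minimum of $\prod_i p_i$ over all such runs.

Consider one such run. Let $v_i,S_i,G_i$ be the values after Step 1 of round $i$, and let $D_i,R_i$ be the sets of that round. The levels do not increase, and $G_1\supseteq G_2\supseteq\dots\supseteq E(t)$.

*Exceptional rounds.* If round $i$ is exceptional, pruning gives $D_i\cap G_l\subseteq R_i$ for all $l>i$. So Proposition 2 applies to the subsequence of exceptional rounds, with $E(t)$ as the last spanning set. By part 1 there are at most $cds$ of them.

*Wide rounds.* If two consecutive rounds have the same level, then the new set $L$ contains the old one and the chosen element $e\notin\operatorname{cl}(L)$. Thus $\rho$ decreases, and each level has fewer than $s$ wide rounds.

Next we claim that $v_l<v_i$ implies $D_i\cap G_l\subseteq R_i$. Let $e\in D_i\cap G_l$, and let $q\notin S_i$ satisfy $t_q<v_i$. If $q\in S_l$, then $w_q(e)\le t_q<v_i$. Otherwise $w_q(e)\le v_l<v_i$. So $e\in R_i$.

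From each level that has wide rounds, select one with largest ratio $|D_i|/|R_i|$. By the claim, Proposition 2 applies to the selected rounds, again with $E(t)$ as the last set. Part 2 gives

$$\prod_{i\text{ wide}}\frac{|D_i|}{d|R_i|}\le(3m)^{cs}.$$

Using (4) and $(Q/(Q+1))^Q\ge1/3$, we conclude that $t$ is returned with probability at least

$$\tfrac13\,d^{-j}\,(3m)^{-cs}\,\bigl(2^{ds}(Q+1)\bigr)^{-cds}.$$

The procedure does not depend on $t$, so these probabilities sum to at most $1$ over all optimal vectors. □

### 2.3 The base cannot be improved

A *requirement* is a nonempty set of pairs $(q,v)$ with distinct criteria $q$ and integers $v\ge1$. A vector $t$ *satisfies* it if $t_q\ge v$ for at least one of its pairs.

A list of requirements defines a *partition instance*. Its matroid is a direct sum of parallel classes, one for each requirement. Each pair $(q,v)$ gives an element with weight $v$ in criterion $q$ and $0$ elsewhere. A vector is feasible exactly if it satisfies all requirements. If these have at most $d$ pairs each, the matroid is a minor of some $nU_{1,d}$.

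**Proposition 3** *For $Q\ge d\geq2$ there is a partition instance with at most $Q^{d+1}$ requirements, each of at most $d$ pairs, that has $d!\,d^{Q-d}$ optimal vectors.*

**Proof:**
For $i=1,\dots,Q$ let $I_i=\{1,\dots,\min\{Q,i+d-1\}\}$. For every $S\subseteq I_i$ of size $|I_i|-i+1\le d$, take the requirement $\{(q,Q+1-i):q\in S\}$. Together these say that at least $i$ entries indexed by $I_i$ are at least $Q+1-i$.

So every feasible $t$ has $\Theta(t)\ge(Q,\dots,1)$. The feasible vectors with equality are obtained by choosing successively $q_i\in I_i\setminus\{q_1,\dots,q_{i-1}\}$ and putting $t_{q_i}=Q+1-i$. Their number is $\prod_i\min\{d,Q+1-i\}=d!\,d^{Q-d}$. □

## 3 Algorithms

The case of packing number $1$ is elementary. Classes with polynomially many bases were studied by Ding [3].

**Proposition 4** *In a class with packing number $1$, all bases can be listed in polynomial time.*

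**Proof:**
Let $M$ be $(1,s)$-thin, with bases $B$ and $B'$. The minor $M/(B\cap B')$ has the disjoint bases $B\setminus B'$ and $B'\setminus B$, so $|B\setminus B'|<s$. It suffices to find one basis and test the $\mathcal O(m^{2s})$ sets that differ from it in fewer than $2s$ elements. □

For the other classes we modify Algorithm 2 of [4]. All criteria that attain the same value are fixed at once, and only the best partial vectors are kept. The algorithm does not need to know $d$ or $s$.

Let $v_1>\dots>v_h$ be the positive numbers occurring as weights, so $h\le mQ$. For a vector $x$, let $x^{(i)}$ be obtained by replacing all entries below $v_i$ by $0$. Put $x^{(0)}=0$.

**Algorithm 1**

**Step 1** $T_0=\{0\}$

**Step 2** For $i=1,\dots,h$:

a) For every $t\in T_{i-1}$ and every subset of its zero entries, form a candidate by raising these entries to $v_i$.

b) Discard each candidate $t'$ for which $\{e:w(e)^{(i)}\le t'\}$ does not span $M$.

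c) Let $T_i$ consist of the remaining candidates with lexicographically least $\Theta$.

**Step 3** Output each $t\in T_h$ together with a basis contained in $E(t)$.

**Theorem 3** *Algorithm 1 lists all optimal vectors, each with a lex-MO basis. It takes time $\mathcal O^*(Q!)$ on all matroids, and time $\mathcal O^*(d^Q)$ on every minor-closed class with packing number $2\le d<\infty$.*

**Proof:**
We show by induction that $T_i$ is the set of optimal vectors for the weights $w^{(i)}$. This is clear for $i=0$.

The map $x\mapsto x^{(i-1)}$ commutes with componentwise maxima and with sorting. It also preserves $\le_{lex}$ between sorted vectors: either their first difference survives, or both vectors become zero from that position on. So if $t$ is optimal for $w^{(i)}$, then $t^{(i-1)}$ is optimal for $w^{(i-1)}$. Hence $t$ is a candidate in Step 2a). Steps 2b) and 2c) then keep exactly the optimal vectors. Since $w^{(h)}=w$, the algorithm is correct.

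All vectors in $T_{i-1}$ have the same number $j$ of nonzero entries. Iteration $i$ thus handles $|T_{i-1}|\,2^{Q-j}$ candidates, each in polynomial time. We always have $|T_{i-1}|\le Q!/(Q-j)!$, so there are at most $2\,Q!$ candidates. For $2\le d<\infty$, Theorem 2 bounds their number by $\mathcal O^*(d^{\,j}2^{Q-j})$, which is $\mathcal O^*(d^Q)$. □

**Example 2** *For $Q=3$ and $d=2$, the instance of Proposition 3 is a spanning tree problem on a path with four double edges and three single edges. Table 1 shows the run of Algorithm 1.*

| $i$ | $v_i$ | $T_i$ |
|---|---|---|
| 1 | 3 | (3,0,0), (0,3,0) |
| 2 | 2 | (3,2,0), (3,0,2), (2,3,0), (0,3,2) |
| 3 | 1 | (3,2,1), (3,1,2), (2,3,1), (1,3,2) |

Table 1: The sets $T_i$ in Example 2

## 4 Lower Bounds

### 4.1 Unavoidable minors

We use the following consequence of Theorem 3.5 of Geelen and Nelson [6].

**Theorem 4 ([6])** *Let $k\ge2$ and $n\ge0$. Let $A$ and $B$ be disjoint bases of a matroid of rank at least $4^{k(k4^k)^n}$ with no $U_{k,2k}$-minor. Then the matroid has a minor $N\cong nU_{1,2}$ in which $A\cap E(N)$ and $B\cap E(N)$ are bases.*

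**Proposition 5** *Let $d\geq 2$ be an integer. A minor-closed class $\mathcal M$ with packing number at least $d$ contains all uniform matroids, or it contains $nU_{1,d}$ for all $n$.*

**Proof:**
Suppose that some uniform matroid, and hence some $U_{k,2k}$ with $k\geq 2$, is not in $\mathcal M$. We show for $i=1,\dots,d$ that $\mathcal M$ has members $M$ of arbitrarily large rank, with disjoint bases $B_1,\dots,B_d$, such that $M|(B_1\cup\dots\cup B_i)\cong r(M)U_{1,i}$. For $i=1$ this is the hypothesis.

Given $i<d$ and $n$, take such an $M$ of sufficiently large rank. Apply Theorem 4 to $M|(B_1\cup B_{i+1})$. The resulting minor $N\cong nU_{1,2}$ can be obtained from this restriction by contracting an independent set $Z$ and deleting a coindependent set. So $N$ is a spanning restriction of $M/Z$.

Each parallel pair of $N$ has one element in $B_1$ and one in $B_{i+1}$. Its element in $B_1$ has a parallel element in each of $B_2,\dots,B_i$, and these remain parallel to it in $M/Z$. The sets $B_{i+2},\dots,B_d$ span $M/Z$ and so contain bases of it. Thus $M/Z$ has rank $n$ and the required property for $i+1$. □

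Consequently a class with finite packing number $d\ge2$ contains all $nU_{1,d}$. A class has packing number $1$ exactly if it omits some $U_{n,2n}$ and some $nU_{1,2}$. It has finite packing number exactly if it omits some $U_{n,2n}$ and some $nU_{1,n}$.

### 4.2 Bottleneck objectives

We encode groups of Boolean variables by permutations, in the spirit of Lokshtanov, Marx and Saurabh [12]. Requirements are monotone, but among vectors with the same sorted value they can express negation. This is the idea behind the slice functions of Berkowitz [1].

Let $\varphi$ be a $k$-CNF formula with $n$ variables and $|\varphi|=\mathcal O(n^k)$ nonempty clauses. For an integer $b\ge2$ put

$$\lambda=\lfloor\log_2 b!\rfloor,\qquad g=\lceil n/\lambda\rceil,\qquad Q=gb.$$

Let $\theta$ be the sorted vector containing each of $1,\dots,b$ exactly $g$ times.

**Proposition 6** *There is a partition instance with $Q$ criteria whose optimal value is $\theta$ if and only if $\varphi$ is satisfiable. It has $\nu\le g2^b+|\varphi|(b!)^k$ requirements, each of at most $kb$ pairs, and weights at most $b+1$. It can be constructed in time polynomial in $n$ and $(b!)^k$.*

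**Proof:**
Divide the criteria into $g$ blocks of size $b$. Call $t$ *regular* if it is a permutation of $1,\dots,b$ on every block.

For every nonempty subset $S$ of a block, take the requirement $\{(q,|S|):q\in S\}$. These requirements say that the $v$-th smallest entry of each block is at least $v$, for every $v$. So regular vectors satisfy them, and any $t$ satisfying them is componentwise at least some regular vector. Hence $\Theta(t)\ge_{lex}\theta$, with equality exactly if $t$ is regular.

Assign at most $\lambda$ variables to each block. Fix a map from the permutations of the block onto the truth assignments of these variables. Every regular vector now encodes an assignment of $\varphi$, and every assignment occurs.

A clause involves at most $k$ blocks. For each choice $\pi$ of permutations on these blocks that falsifies the clause, add the requirement

$$\{(q,\pi_q+1): q\text{ lies in one of these blocks}\}.$$

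A regular $t$ has the same sum as $\pi$ on these blocks. It therefore violates the requirement exactly if it equals $\pi$ there. Thus the feasible vectors with $\Theta(t)=\theta$ are the regular vectors that encode satisfying assignments. □

In a uniform matroid, feasibility is the single condition $|E(t)|\ge p$. The next result expresses all the requirements by this one condition.

**Proposition 7** *The instance of Proposition 6 can be transformed into an instance on a uniform matroid, with the same criteria and weights at most $b+1$, whose optimal value is $\theta$ if and only if $\varphi$ is satisfiable. Its size and the construction time are polynomial in $\nu$ and $Q^{kb}$.*

**Proof:**
We consider vectors in $\{0,\dots,b+1\}^Q$. Let $Y$ be the set of those with at most $kb$ nonzero entries, so $|Y|\le(Q(b+1)+1)^{kb}$. Square brackets denote indicators.

The indicator that $t$ violates a requirement is the product of $1-[t_q\ge v]$ over its pairs. Expanding these products, the number of violated requirements is

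$$\operatorname{viol}(t)=\sum_{y\in Y}c_y[t\ge y],\qquad c_y\in\mathbb Z,\quad|c_y|\le\nu.$$

For each $y\in Y$ create $\nu-c_y$ elements of weight $y$. There are at most $W=2\nu|Y|$ such elements. The number of them in $E(t)$ is

$$\nu\,\sigma(t)-\operatorname{viol}(t),\qquad\text{where }\sigma(t)=|\{y\in Y:y\le t\}|.$$

By symmetry, $\sigma(t)$ depends only on $\Theta(t)$.

Next, for each criterion $q$ and each $v=1,\dots,b+1$, create $(W+1)(Q+1)^{v-1}$ elements with weight $v$ in criterion $q$ and $0$ elsewhere. The number of these in $E(t)$ is

$$\ell(t)=(W+1)\sum_{v=1}^{b+1}n_v(t)\,(Q+1)^{v-1}.$$

This also depends only on $\Theta(t)$. By (1), $\Theta(t)<_{lex}\theta$ implies $\ell(t)\le\ell(\theta)-W-1$.

Let $m$ be the total number of elements and put $p=\ell(\theta)+\nu\sigma(\theta)$. Then $p\le\ell(\theta)+W<\ell(b+1,\dots,b+1)\le m$. Take the matroid $U_{p,m}$.

If $\Theta(t)<_{lex}\theta$, then $|E(t)|\le\ell(t)+W<p$, so $t$ is infeasible. If $\Theta(t)=\theta$, then $|E(t)|=p-\operatorname{viol}(t)$, so $t$ is feasible exactly if it satisfies all requirements. □

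**Proof of Theorem 1:**
Part 1 follows from Proposition 4. Part 2 follows from Theorem 3 and Propositions 3 and 5.

*Part 3.* By Proposition 5, the class contains all partition instances whose requirements have at most $d$ pairs. Given a graph on the vertices $1,\dots,Q$, take the requirement $\{(q,1),(q',1)\}$ for each edge $qq'$. The optimal vectors are the incidence vectors of the minimum vertex covers, which proves NP-hardness.

Under ETH there is an $\eta'>0$ such that vertex cover on $Q$ vertices has no $\mathcal O^*(2^{\eta'Q})$ algorithm [9]. This gives the ETH bound for $d\le5$.

For $d\ge2k$ use Proposition 6 with the constant $b=\lfloor d/k\rfloor$. The instance belongs to the class and has polynomial size. Moreover

$$d^Q\le d^b\,2^{\alpha n},\qquad\text{where }\alpha=\frac{b\log_2d}{\lfloor\log_2b!\rfloor}.$$

For fixed $k$, Stirling's formula gives $\alpha\to1$ as $d\to\infty$. For $k=3$, $\alpha$ is therefore bounded over all $d\ge6$, and the ETH bound follows with an absolute constant $\gamma$.

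Now let $0<\varepsilon<1$. By SETH choose $k$ such that $k$-SAT has no $2^{(1-\varepsilon/2)n}n^{\mathcal O(1)}$ algorithm. For all sufficiently large $d$ we have $(1-\varepsilon)\alpha\le1-\varepsilon/2$, and the SETH bound follows.

*Part 4.* The upper bound is contained in Theorem 3. By Proposition 5, the class contains all instances of Proposition 6 or all instances of Proposition 7. Fix $k$ and take $b=\lceil n/(\log_2n)^3\rceil$ for large $n$. Then $\lambda=(1+o(1))\,b\log_2n$, and so

$$Q=(1+o(1))\frac n{\log_2n},\qquad Q!=2^{(1+o(1))n}.$$

In both constructions the size and the time are $2^{\mathcal O(b\log n)}=2^{o(Q)}$. An $\mathcal O^*((Q!)^\beta)$ algorithm would therefore solve $k$-SAT in time $2^{(\beta+o(1))n}$ for every $k$. This contradicts ETH for sufficiently small $\beta>0$, and SETH for every $\beta<1$. □

The hard instances in part 4 have $2^{o(Q)}$ elements. We do not claim the same bound when $m$ is restricted to be polynomial in $Q$.

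**Corollary 1** *The lower bounds of Theorem 1, part 4, hold for spanning trees, for paths and cuts between two given vertices, and for bipartite perfect matchings, where parallel edges are allowed.*

**Proof:**
Only the inclusion-minimal feasible sets matter for bottleneck objectives. For trees and paths, represent the classes of a partition instance by bundles of parallel edges in series. For matchings use disjoint bundles. For cuts use internally disjoint paths between the two vertices. In each case the minimal feasible sets are those with exactly one element from each class. □

### 4.3 Bottleneck and sum objectives

Finally we admit the second type of objective considered in [4], the sum $f_q(B)=\sum_{e\in B}w_q(e)$. A single sum objective removes the single exponential case. Here $\mathcal O^*$ also hides a polynomial in the encoding length of the weights.

**Theorem 5** *Consider a minor-closed class with packing number $d$, and $Q$ objectives, each a sum or a bottleneck function.*

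1. *If $d=1$, a lex-MO basis can be found in polynomial time.*
2. *If $d\ge2$ and exactly one objective is a sum, a lex-MO basis can be found in time $\mathcal O^*(Q!)$. Under SETH time $\mathcal O^*((Q!)^{1-\varepsilon})$ is impossible for every $\varepsilon>0$.*
3. *If $d\ge2$, the problem with two sum objectives is NP-hard already for $Q=2$.*

**Proof:**
Part 1 follows from Proposition 4.

For the upper bound in part 2 we follow [4]. For each order $q_1,\dots,q_Q$ of the criteria, compute successively the minimum $\theta_i$ of $\max_{l\ge i}f_{q_l}(B)$ subject to $f_{q_l}(B)\le\theta_l$ for $l<i$. Each minimum is found by binary search. A test deletes the elements that violate a bottleneck bound and applies the greedy algorithm to the sum objective. If the order sorts an optimal vector $t$, then (1) gives $\theta_i=t_{q_i}$ by induction. So the best basis found over all orders is a lex-MO basis.

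If $d\ge2$, the class contains all $nU_{1,2}$ or all uniform matroids, by Proposition 5. We prove the two lower bounds in each case.

*Case 1: The class contains all $nU_{1,2}$.* Take the instance on $U_{p,m}$ from Proposition 7 and put $K=(b+3)(m-p)+1$. Form $mU_{1,2}$ by pairing each element $e$ with a new element $e'$. Give $e$ the bottleneck weights $w_q(e)+K$ and the sum weight $0$. Give $e'$ the bottleneck weights $K$ and the sum weight $b+3$.

All bottleneck values lie between $K$ and $K+b+1$. The sum is below $K$ if the basis has at least $p$ old elements, and above $K+b+1$ otherwise. The new optimal value without its last entry is therefore the old optimal value, increased by $K$ in each entry. Only one criterion has been added, so the SETH bound carries over.

For part 3 we use the standard reduction from PARTITION. Given numbers $a_1,\dots,a_n$, give the two elements of the $i$-th pair the weights $(a_i,0)$ and $(0,a_i)$. The first entry of the optimal value is $\frac12\sum_i a_i$ exactly if a partition exists.

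*Case 2: The class contains all uniform matroids.* For part 2, add a sum objective with zero weights to the instance of Proposition 7.

For part 3, extend $a_1,\dots,a_n$ by $n$ zeros and let $a$ be their total, which we may assume to be even. On $U_{n,2n}$ give element $i$ the weight $(a_i+(n-1)a,\ na+a/n-a_i)$, scaled by $n$ to make it integral. If the numbers $a_i$ in a basis add up to $x$, its objective vector before scaling is

$$\bigl(n(n-1)a+x,\ \ n^2a+a-x\bigr).$$

Add a further $a$ to every first weight before scaling. The vector becomes $(n^2a+x,\ n^2a+a-x)$. Its larger entry equals $n^2a+a/2$ exactly if $x=a/2$, and is greater otherwise. Every subset of the original numbers can be filled up with zeros to a basis, so the optimal value decides PARTITION. □
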